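# Transportable priority lists for time-varying treatments with limited resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a scarce treatment is allocated once, ranking patients by their conditional average treatment effect is optimal for every supply and every case mix. We ask what remains true when treatment varies over time. In our model, independent patients arrive at a constant rate, are followed for a bounded number of periods, and compete for a constant supply of one resource. Ranking can then lose almost all of the attainable benefit, even for a score whose threshold regimes are exactly optimal. We repair it with a rule that has no tuning parameter: never give a patient a score above one at which she was treated, or below one at which she was refused. For any tie-free score with strictly decreasing expected demand, the resulting list has the usual g-formula as its large-cluster limit. It may hold a vanishing share of units idle. For covariates and outcomes with finitely many values, we obtain a characterization. A list that is asymptotically optimal for every supply and case mix can be found, whichever single-decision patients share the resource, if and only if the optimal individualized regimes can be chosen nested in the price of the resource. This includes single-dose treatments and irreversible discharge. For single-dose waiting lists with arbitrary covariates and $\kappa$ units per period, an explicit score needs no repair and attains at least a fraction $1-(2\pi\kappa)^{-1/2}$ of the optimal gain.

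## 1. Introduction

Consider a threshold regime, which treats a patient whenever a score computed from her history exceeds a number $c$. When treatment is scarce, it is customary to choose $c$ so that expected use matches supply, and to evaluate the regime with the g-formula or a marginal structural model (Robins, 1986; Orellana et al., 2010; Luedtke and van der Laan, 2016; Caniglia et al., 2021). A hospital with a fixed number of beds cannot follow such a regime. It gives the beds to the patients with the highest scores, so each patient's treatment depends on all the others.

Sarvet, Laurendeau and Stensrud (2024) formalized these *cluster* regimes for a single treatment decision and reached two conclusions. First, in a large cluster, ranking by a score is equivalent to thresholding it, which justifies the customary analysis. Second, the optimal cluster regime ranks by the conditional average treatment effect (CATE). That ranking depends on neither the supply nor the covariate distribution, so it can be transported to another hospital or to a crisis.

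However, patients wait for organs, return for further doses and are discharged from ventilators. Sarvet et al. leave these longitudinal problems open. The new difficulty is feedback. Today's cutoff changes who competes tomorrow, and the cutoff need not settle anywhere.

The closest results concern restless bandits. Whittle (1988) proposed ranking by the price at which treatment stops being worthwhile. Weber and Weiss (1990) proved this asymptotically optimal if the large-population dynamics have a global attractor, and gave a counterexample otherwise. Verloop (2016) allowed arrivals and departures, again assuming an attractor. Hong et al. (2024) removed the assumption for a fixed population, with policies computed for a given supply. Gocmen et al. (2025) removed it for arriving jobs that are served once, with an index that depends on the supply through its price. Zou et al. (2020) and Adelman et al. (2026) derived rankings of patients in population-level models. To our knowledge, none of this work determines when one list serves every supply for general time-varying treatments.

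We introduce *bracketed* lists, in which a patient's past treatments and refusals bound her future scores, and we prove three main results.

1. The first conclusion of Sarvet et al. fails for ordinary ranking (Proposition 1). It holds for the bracketed list of any tie-free score with strictly decreasing demand (Theorem 1). No attractor, Markov or mixing condition is needed.
2. For finitely many covariate and outcome values, the second conclusion holds in large clusters exactly when the optimal individualized regimes are nested (Theorem 2). For necessity, the list must also be able to accommodate patients with a single treatment decision.
3. For single-dose waiting lists, an explicit transportable score has a sharp guarantee at every cluster size (Theorem 3).

All three concern one type of resource, bounded follow-up and long-run performance under constant arrivals and supply. Theorem 1 also bounds the recovery from a disturbance in supply.

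## 2. Time-varying regimes under resource limitations

### 2.1. Data structure

In each period $t=1,2,\dots$ a cohort of $m$ patients enters. Each patient passes through stages $k=1,\dots,K$, one per period. From period $K$ on, the cluster therefore has $n=mK$ members. Large-cluster limits let $m\to\infty$ with $K$ fixed.

At stage $k$ we record covariates $L_k$ and then assign $A_k\in\{0,1\}$. The history is $H_k=(L_1,A_1,\dots,A_{k-1},L_k)$, and the outcome is $Y=L_{K+1}\in[0,1]$. Covariates take values in standard Borel spaces. At entry, each patient draws a lottery number $\delta$, uniform on $(0,1)$.

At most $\kappa_t$ patients can be assigned $A=1$ in period $t$. Unless stated otherwise, $\kappa_t=\lfloor n\kappa^*\rfloor$ for a fixed $\kappa^*\in(0,1]$. A patient who dies or leaves remains a member until her $K$ periods have passed, and a unit assigned to a patient who cannot use it stays idle.

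We assume the following throughout.

* **A1. Independent patients.** $L_1\sim Q_L$ and $L_{k+1}=f_k(H_k,A_k,\epsilon_k)$. The functions $f_k$ and the laws of the errors are the same for all patients. All baseline covariates, errors and lottery numbers are mutually independent.

We call $Q_L$ the *case mix*. The law $Q(\cdot\mid h,a)$ of $f_k(h,a,\epsilon_k)$ is the *kernel*.

### 2.2. Individualized and cluster regimes

An individualized regime (IR) assigns $A_k=g(H_k,\delta)$. Let $Y^g$ be its outcome and $N^g=\sum_kA_k^g$ the number of units it uses. Its value $\Psi(g)=\mathbb E[Y^g]$ is given by the g-formula in $Q_L$ and $Q$. The conventional constrained optimum is
$$\Psi^{\rm opt}(\kappa^*)=\sup\{\Psi(g):\mathbb E[N^g]\le K\kappa^*\}.$$

A cluster regime (CR) assigns at most $\kappa_t$ units in period $t$. It may use everything recorded so far on all patients, together with an independent randomizer. If $\overline Y_t^G$ is the average outcome of cohort $t$ under a CR $G$, the value of $G$ is
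$$\Psi_n(G)=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\overline Y_t^G].$$
Every CR satisfies $\Psi_n(G)\le\Psi^{\rm opt}(\kappa^*)$ (Lemma 1 in the Appendix). We call the difference the *regret*.

A *priority list* is a CR defined by a nonnegative score that depends only on a patient's own history and lottery number. In period $t$ it treats the $\kappa_t$ patients with the highest positive scores, or all those with positive scores if there are fewer. Ties are broken by lottery number.

For a score $\Lambda(h,\delta)\in[0,1)$ and a threshold $c\in[0,1]$, define
$$g_c(h,\delta)=I\{\Lambda(h,\delta)>c\},\qquad u(c)=\mathbb E[N^{g_c}]/K,\qquad \omega=\inf\{c:u(c)\le\kappa^*\}.$$
Thus $u$ is the expected demand for the resource, and the customary analysis reports $\Psi(g_\omega)$.

### 2.3. Why ordinary ranking is inadequate

Fix $r\ge2$ and let $K=r^2$. A course of treatment has $2r-1$ doses, due at the stages
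$$\mathcal S=\{1,2,\dots,r\}\cup\{2r,3r,\dots,r^2\}.$$
Let $Y=1$ if the course is completed and $Y=0$ otherwise.

Suppose a patient has missed no dose, has a dose due, and has $j$ doses left including this one. She gains $1/j$ per unit, which is her Whittle index. Give her the score $\Lambda=1/(j+\delta)$, which ranks by this index and breaks ties by lottery. Set $\Lambda=0$ at all other histories.

**Proposition 1.** *In this example, let $\kappa^*\le1/K$. Then $\Psi(g_\omega)=\Psi^{\rm opt}(\kappa^*)$, but the priority list $G$ with score $\Lambda$ satisfies*
$$\lim_{m\to\infty}\Psi_n(G)=\frac{2r-1}{r^2}\,\Psi(g_\omega).$$

The ratio tends to zero as $r$ grows. One cohort takes the whole supply, and each of the next $K-1$ cohorts misses a dose because of it. This is a deterministic and extreme form of the cycling found by Weber and Weiss (1990).

### 2.4. A new policy class: bracketed lists

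**Definition 1 (Bracketed list).** Given $\Lambda$, each patient carries a floor and a ceiling, initially $\underline S_1=0$ and $\overline S_1=1$. Her score at stage $k$ is
$$S_k=\operatorname{median}\{\underline S_k,\ \Lambda(H_k,\delta),\ \overline S_k\}.$$
If she is treated, $S_k$ becomes her ceiling. If she is refused, $S_k$ becomes her floor. The other bound is unchanged. The *bracketed list of $\Lambda$* is the priority list with score $S_k$.

The score $S_k$ is a function of $(H_k,\delta)$. It does not refer to the supply, the case mix or the cluster size. If the cutoff were constant, the bracket would change no decision. The ceiling alone resembles the prevailing charge in Weber's (1992) proof of the Gittins index theorem. Our argument uses the ceiling to keep the cutoff from rising and the floor to keep it from falling.

## 3. Identifying large-cluster estimands

### 3.1. Conditions on the score

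Let $\rho(c,c')$ be the probability that $g_c$ and $g_{c'}$ give a patient different treatment sequences.

* **E1. No ties.** At each stage, and under each fixed treatment sequence, $\Lambda(H_k,\delta)$ has no atom in $(0,1)$.
* **E2. Strictly decreasing demand.** If $c<c'$ and $\rho(c,c')>0$, then $u(c)>u(c')$.

For a rate of convergence we use a quantitative version of E2.

* **E2\*.** For some $B\ge1$ and all $c<c'$, $\ \rho(c,c')\le B\{u(c)-u(c')\}$.

### 3.2. Remarks on conditions

These conditions concern a single patient. For $c<c'$, the quantity $\rho(c,c')$ is the probability under $g_c$ that some score falls in $(c,c']$. Hence $u$ and $\rho$ are both g-formula functionals, and E2 can be examined without studying the dynamics of the cluster.

Condition E2 restricts only expected total use. A higher threshold may move a patient's treatments to different stages, and it may increase use for some patients. If the lower threshold uses more units whenever the two sequences differ, then E2\* holds with $B=K$. This covers every discharge score, meaning one that is zero after the first refusal. The score in Section 2.3 satisfies E1 and E2\* with $B=K/(2r-1)$.

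### 3.3. Identification results

Let $G$ be the bracketed list of $\Lambda$. Let $\pi_t$ be the expected fraction of cohort $t$ whose treatment sequence under $G$ differs from the one under $g_\omega$.

**Theorem 1.** *Assume A1 and E1.*

*(a) Under E2, $\lim_{m\to\infty}\limsup_{t\to\infty}\pi_t=0$. In particular,*
$$\lim_{m\to\infty}\Psi_n(G)=\Psi(g_\omega).$$

*(b) Under E2\*, let the supply be any sequence with $|\kappa_t/n-\kappa^*|\le\sigma$ for all $t\ge t_0$, where $t_0\ge K$. Then, for all $m$ and all $t\ge t_0$,*
$$\pi_t\le CB\sqrt{\frac{\log(2B)}m}+2B\sigma+2B\exp\Big(-\frac{t-t_0}{BK}\Big),$$
*where $C$ is an absolute constant.*

Proofs are in the Appendix. The theorem couples entire trajectories, so it identifies the limiting mean of any bounded patient-level quantity. Part (b) allows arbitrary supplies before $t_0$, and its error does not accumulate over time.

The floor can cause a unit to be assigned to a patient with $\Lambda=0$, including one who has left. Such a unit may be held idle. Since $g_\omega$ never treats at a zero score, this concerns an expected fraction of at most $\pi_t$ of a cohort.

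Theorem 1 also shows that $\Psi^{\rm opt}(\kappa^*)$ is the true large-cluster optimum. Take any feasible IR $g$, split $\delta$ into independent uniform variables $\delta'$ and $\delta''$, and put $\Lambda=\delta'g(h,\delta'')$. Then E1 and E2\* hold with $B=K$, and $g_\omega=g_0$ has the same value as $g$. This list, however, must be rebuilt for each supply and case mix.

## 4. Large-cluster optimal regimes

In this section and the next, covariates and outcomes take finitely many values. We call each value of $L_1$ a *stratum*. A deterministic IR is *optimal at price $\lambda$* if it maximizes $\mathbb E[Y^g-\lambda N^g\mid L_1=l]$ in every stratum $l$.

**Definition 2 (Nested kernel).** The kernel $Q$ is *nested* if one can choose, for each $\lambda>0$, a regime $g^{[\lambda]}$ that is optimal at price $\lambda$, such that $g^{[\lambda]}(h)$ is nonincreasing in $\lambda$ at every history $h$.

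This is a weak form of Whittle's indexability, since it leaves the regime free at ties and at histories that it does not reach. It involves neither the supply nor the case mix.

An *extension* of $Q$ adds finitely many single-decision strata, in which $Y$ is binary and depends on treatment only through $A_1$. These are the patients of Sarvet et al. (2024). Every extension of a nested kernel is nested, because such a patient should be treated exactly when her CATE exceeds the price.

**Theorem 2 (Transportable optimal lists).** *Assume A1, with finitely many covariate and outcome values.*

*(a) If $Q$ is nested, there are a bracketed list $G$ and a constant $B$, both depending only on $Q$, such that*
$$\Psi^{\rm opt}(\kappa^*)-\Psi_n(G)\le CB\sqrt{\frac{\log(2B)}m}$$
*for every $m$, every $\kappa^*\in(0,1]$ and every case mix. Here $C$ is an absolute constant.*

*(b) If $Q$ is not nested, there are an extension of $Q$, a case mix, finitely many supplies $\kappa^*_1,\dots,\kappa^*_q$ and an $\varepsilon>0$ with the following property. For every $m>q$, every priority list has regret at least $\varepsilon$ at one of these supplies.*

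*Hence $Q$ is nested if and only if every extension of $Q$ admits one priority list whose regret tends to zero for all supplies and case mixes.*

The list in (b) may be tailored to $m$ and to the case mix. The order $m^{-1/2}$ in (a) cannot be improved in general. Indeed, let $K=1$ and $Y=A_1L_1$, with $L_1$ Bernoulli of mean $\kappa^*<1$. Every CR then has value at most $\mathbb E\min\{\kappa^*,\operatorname{Bin}(m,\kappa^*)/m\}$.

The next result covers basic forms of the waiting and discharge problems raised by Sarvet et al.

**Proposition 2.** *A finite kernel is nested in each of these cases:*

1. *Single dose: assignments after the first treatment have no effect.*
2. *Irreversible discharge: assignments after the first refusal have no effect.*

Nestedness can fail in simple settings. Suppose one unit at stage 1 gives survival probability $0.6$. Suppose it also rules out an alternative course, with units at stages 2 and 3, that gives $0.9$. All other courses give $0$. Treatment at stage 1 is then optimal for $0.3<\lambda<0.6$ but not for $\lambda<0.3$. By Theorem 2(b), a list that these patients share with suitable single-decision patients has to be revised when the supply changes.

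## 5. Inference

Suppose the data come from a single cluster and satisfy the following condition.

* **A2. No unmeasured confounding.** The observed treatments were assigned by some CR, which need not be known.

Group the possible pairs $(h,a)$ into $\Gamma$ cells, within each of which $Q(\cdot\mid h,a)$ is known to be constant. The cells may be singletons. Let $\tilde Q$ be the empirical kernel. Suppose there are $N$ observed transitions, with at least $N_{\min}\ge1$ in each cell, and that a transition has at most $|\mathcal L|$ possible results. Put
$$\tau=\sqrt{\frac{\log(2^{|\mathcal L|}\Gamma N/\alpha)}{2N_{\min}}}.$$

**Proposition 3.** *Assume A1 and A2, with finitely many covariate and outcome values. With probability at least $1-\alpha$, the following holds. If $\tilde Q$ is nested, let $\tilde G$ and $\tilde B$ be the list and constant constructed from it in Theorem 2(a). In a new cluster with kernel $Q$, any case mix and any $\kappa^*$, the regret of $\tilde G$ is at most*
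$$C\tilde B\sqrt{\frac{\log(2\tilde B)}m}+(2\tilde B+K+2)K\tau .$$

The true kernel need not be nested, and the observed treatment frequencies need not converge. Positivity enters through the realized count $N_{\min}$. The concentration argument is standard, and Theorem 1 is what prevents the estimation error from growing over time.

## 6. Application: transplant waiting lists

We return to arbitrary covariates and consider a single-dose treatment with $\kappa_t=\kappa\in\{1,\dots,n\}$, so that $\kappa^*=\kappa/n$. Here no bracket is needed.

Let $H_k$ be the history of a patient who has not yet been treated. Let $Y^{(k)}$ be her outcome if treated at stage $k$, and $Y^{(\infty)}$ her outcome if never treated. Her CATE is
$$\Delta_k=\mathbb E[Y^{(k)}-Y^{(\infty)}\mid H_k].$$
Starting from $M_{K+1}=0$, define backwards along the untreated trajectory
$$\nu_k=\min\big\{x\in[0,1]:\ \mathbb E[\max(x,M_{k+1})\mid H_k]\ge\Delta_k\big\},\qquad M_k=\max(\nu_k,M_{k+1}). \tag{1}$$
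With $\varepsilon=0$, these scores satisfy
$$\Delta_k\le\mathbb E[M_k\mid H_k]+\varepsilon\ \text{ always},\qquad \Delta_k\ge\mathbb E[M_k\mid H_k]-\varepsilon\ \text{ when }\nu_k>0. \tag{2}$$
For a patient with a positive score, the CATE is thus the expected highest score she would reach if left untreated.

Recursion (1) is a discrete-time form of the representation of Bank and El Karoui (2004). Zou et al. (2020) observed, in a population-level model, that optimal transplant regions grow with supply. Our contribution is the guarantee in a finite cluster.

**Theorem 3.** *Assume A1 and a single-dose treatment. Let $\nu_k(H_k)\in[0,1]$ be any scores satisfying (2), with $M_k=\max_{j\ge k}\nu_j$. Let $G$ be the priority list that gives untreated patients the score $\nu_k$ and treated patients the score zero. Then, for all $m$, $K$ and $\kappa$,*
$$\Psi_n(G)-\mathbb E[Y^{(\infty)}]\ \ge\ \gamma_\kappa\big\{\Psi^{\rm opt}(\kappa^*)-\mathbb E[Y^{(\infty)}]\big\}-\frac{2\varepsilon\kappa}m,$$
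*where*
$$\gamma_\kappa=1-\frac{e^{-\kappa}\kappa^\kappa}{\kappa!}\ge1-\frac1{\sqrt{2\pi\kappa}}.$$
*No CR can guarantee a larger factor, even when $K=1$.*

The factor $\gamma_\kappa$ is the correlation-gap constant of Yan (2011). Since it is already sharp for a single decision, waiting costs nothing further in the worst case. By comparison, Gocmen et al. (2025) bound the total loss by about the square root of the system size, using an index that depends on supply. The score (1) depends only on $Q$. The term in $\varepsilon$ allows it to be estimated by any method.

For an illustration, let $K=2$. Suppose that a patient who waits has CATE $1$ at stage 2 with probability $p<1$, and CATE $0$ otherwise. Then
$$\nu_1=\frac{(\Delta_1-p)_+}{1-p},$$
which is the benefit lost by waiting divided by the probability that waiting saves the organ.

Now let half of the patients be of this kind, with $\Delta_1=p$. Let the others have CATE $p(1-p)$ at entry and none afterwards, and let $\kappa=m/2$. Thresholding the CATE spends every organ on the first group and gains $p/2$ per patient. Thresholding $\nu$ lets that group wait and gains $p\{1+(1-p)^2\}/2$, almost twice as much for small $p$.

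## 7. Future directions

The constant $B$ in Theorem 2 is large when two optimal regimes use nearly the same number of units. We do not know the best rate that holds uniformly over nested kernels, or how much a transportable list must lose for a kernel that is not nested. Organs of different qualities, and surges that are short compared with a patient's stay, involve several prices at once and lie outside our optimality results. Efficient confidence intervals from a single longitudinal cluster also remain to be developed.

## Appendix. Proofs of main results

### A.1. Preliminary results

We use one observation repeatedly. Fix a patient, and condition on all lottery numbers, the randomizer, and the baseline covariates and errors of everyone else. By induction over periods, her treatment at each stage is then a function of her own history. A CR therefore applies to her a deterministic IR, which is selected independently of her own baseline covariates and errors. We call it her *induced regime*.

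**Lemma 1.** *Every CR satisfies $\Psi_n(G)\le\Psi^{\rm opt}(\kappa^*)$.*

*Proof.* The induced regime of a patient chosen uniformly from the first $T$ cohorts is a randomized IR. These cohorts use at most $n\kappa^*(T+K-1)$ units, so its expected use is at most $K\kappa^*(T+K-1)/T$. Replace it by the regime that never treats, with probability $(K-1)/(T+K-1)$. This makes it feasible and changes its value by at most $K/T$. Let $T\to\infty$. ∎

*Proof of Proposition 1.* Scores increase along the course, so under $g_c$ every patient who starts also finishes. Since $u$ is continuous and $u(0)=(2r-1)/K>\kappa^*$, we have $\Psi(g_\omega)=K\kappa^*/(2r-1)$. This is optimal because $Y^g\le N^g/(2r-1)$ for every $g$.

Under $G$, exactly $\kappa=\lfloor n\kappa^*\rfloor\le m$ members of cohort 1 start. In each period $k\in\mathcal S$ they have fewer doses left than anyone else with a positive score, so they take all the units.

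Consider cohort $1+s$, where $1\le s<K$. Let $k$ be the smallest multiple of $r$ exceeding $s$. Both $k$ and $k-s$ lie in $\mathcal S$, so this cohort has a dose due in period $k$ and misses it. By the end of period $K$, cohorts $2,\dots,K$ have therefore all missed a dose, and the pattern restarts with cohort $K+1$. Thus $\Psi_n(G)=\kappa/(mK)\to\kappa^*$. ∎

### A.2. Identification results

Let the cutoff $\omega_t$ be the $(\kappa_t+1)$th largest score in period $t$, or zero if there are at most $\kappa_t$ members. Then $\omega_t<1$.

Each positive bracketed score equals one of the patient's finitely many potential values of $\Lambda$. By A1 and E1, different patients almost surely never share a positive score. So a patient is treated exactly when her score exceeds $\omega_t$, and exactly $\kappa_t$ patients are treated if $\omega_t>0$.

For a given patient, let $a_k(c)$ be her stage-$k$ treatment under $g_c$. Let $d(c,c')$ indicate that the sequences $a(c)$ and $a(c')$ differ. These variables do not depend on other patients, and $d$ satisfies the triangle inequality. If $c\le c'$ and $d(c,c')=0$, her values of $\Lambda$ along the common path avoid $(c,c']$. Every threshold in $[c,c']$ then gives her that same path.

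**Lemma 2.** *Let $0\le c\le c'<1$, and consider a patient with $d(c,c')=0$. Suppose the bracketed list first departs from her sequence $a=a(c)$ in period $s$. Then one of the following holds:*

*(i) she is treated in period $s$, $\omega_s<c$, and her score is at most $c$ from period $s$ on;*

*(ii) she is refused in period $s$, $\omega_s>c'$, and her score exceeds $c'$ from period $s$ on.*

*Proof.* Along the common path, $\Lambda>c'$ when $a_k=1$, and $\Lambda\le c$ when $a_k=0$. Suppose $\underline S_k\le c$ and $\overline S_k>c'$, as is true at entry. Since
$$\min(\Lambda,\overline S_k)\le S_k\le\max(\Lambda,\underline S_k),$$
we get $S_k>c'$ if $a_k=1$, and $S_k\le c$ if $a_k=0$. If she receives $a_k$, the two inequalities for her floor and ceiling persist. They therefore hold at the first departure.

If she is then treated although $a_k=0$, we have $\omega_s<S_k\le c$, and $S_k$ becomes her ceiling. If she is refused although $a_k=1$, we have $\omega_s\ge S_k>c'$, and $S_k$ becomes her floor. Ceilings never rise and floors never fall. ∎

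We prove Theorem 1 in a slightly more general form, which Proposition 3 also needs. Let $v:[0,1]\to[0,1]$ be continuous and nonincreasing with $v(1)=0$. Suppose that for some $B\ge1$ and $\eta,\sigma\ge0$,
$$\rho(c,c')\le\eta+B\{v(c)-v(c')\}\quad(c\le c'),\qquad |\kappa_t/n-\kappa^*|+\sup_c|u(c)-v(c)|\le\sigma\quad(t\ge t_0). \tag{3}$$
Define $\omega$ from $v$ in place of $u$. Then $\omega<1$ and $v^*:=v(\omega)=\min\{\kappa^*,v(0)\}$. We measure the error in the cutoff by
$$e_t=|v(\omega_t)-v^*|.$$

Let $\mathbb P_s$ denote the average over cohort $s$, and set
$$X_{s,k}=\sup_c\big|\mathbb P_sa_k(c)-\mathbb Ea_k(c)\big|+\sup_{c,c'}\big|\mathbb P_sd(c,c')-\rho(c,c')\big|,\qquad Z_t=\frac1K\sum_{k=1}^KX_{t-k+1,k}.$$
The suprema are measurable by right-continuity in the thresholds. The law of $Z_t$ is the same for all $t\ge K$. Put $\zeta_t=\sigma+\eta+Z_t$.

**Lemma 3 (Contraction).** *Under (3), almost surely, for all $t\ge t_0$,*
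$$e_t\le\max\Big\{\zeta_t,\ \Big(1-\frac1B\Big)\max_{t-K<s<t}e_s+\frac{\zeta_t}B\Big\},$$
*where an empty maximum is zero.*

*Proof.* Among the $n$ members in period $t$, let $D_t(c)$ be the fraction with $a_k(c)=1$ at their current stage $k$. Let $R_t(c,c')$ be the fraction with $d(c,c')=1$. For all thresholds,
$$|D_t(c'')-u(c'')|+|R_t(c,c')-\rho(c,c')|\le Z_t. \tag{4}$$
Let $c^-$ and $c^+$ be the smallest and largest of $\omega_{t-K+1},\dots,\omega_t$. Every cutoff that a current member has faced lies between them.

*Case 1: $v(\omega_t)<v^*$.* Then $\omega_t>0$, so $\kappa_t$ patients are treated. Apply Lemma 2 with $(c,c')=(\omega_t,c^+)$ to a member with $d(\omega_t,c^+)=0$. She cannot have had a departure of type (ii). After one of type (i), she is not treated in period $t$. Hence she is treated only if $a_k(c^+)=1$, and
$$\kappa_t/n\le D_t(c^+)+R_t(\omega_t,c^+).$$
Let $y=v^*-v(c^+)\ge e_t$. By (3), (4) and $v^*\le\kappa^*$,
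$$y\le B(y-e_t)+\zeta_t. \tag{5}$$

*Case 2: $v(\omega_t)>v^*$.* Then $v(0)>v^*$, so $v^*=\kappa^*$. Apply Lemma 2 with $(c,c')=(c^-,\omega_t)$ to a member with $d(c^-,\omega_t)=0$. She cannot have had a departure of type (i). After one of type (ii), she is treated in period $t$. Hence she is treated whenever $a_k(c^-)=1$, and
$$\kappa_t/n\ge D_t(c^-)-R_t(c^-,\omega_t).$$
With $y=v(c^-)-v^*\ge e_t$, this again gives (5).

In both cases $y=e_s$ for some $s$ with $t-K<s\le t$. If $s=t$, then (5) reads $e_t\le\zeta_t$. Otherwise it reads $e_t\le(1-1/B)e_s+\zeta_t/B$. ∎

*Proof of Theorem 1.*

**Step 1: iterating the contraction.** Fix $z\ge0$. Put $w_t=(e_t-z)_+$, $y_t=(\zeta_t-z)_+$ and $\theta=e^{-1/(BK)}$. Since $1-1/B\le\theta^K$, Lemma 3 gives
$$w_t\le y_t+\theta^K\max_{t-K<s<t}w_s\qquad(t\ge t_0).$$
Also $w_t\le1$ for all $t$. By induction,
$$w_t\le\theta^{t-t_0}+\sum_{s=t_0}^t\theta^{t-s}y_s.$$
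Let $\bar e_t=\max_{t\le s<t+K}e_s$. For $t\ge t_0$ it follows that
$$\bar e_t\le z+\theta^{t-t_0}+\sum_{s=t_0}^{t+K-1}\theta^{(t-s)_+}y_s.$$
The weights sum to at most $K-1+(1-\theta)^{-1}\le2BK$. Therefore
$$\mathbb E\bar e_t\le z+\theta^{t-t_0}+2BK\,\mathbb E(\sigma+\eta+Z_K-z)_+. \tag{6}$$

**Step 2: from cutoffs to patients.** Let $[c,c']$ be the smallest interval containing $\omega,\omega_t,\dots,\omega_{t+K-1}$. By Lemma 2, every member of cohort $t$ with $d(c,c')=0$ follows $g_\omega$. Moreover $v(c)-v(c')\le2\bar e_t$. By (3),
$$\pi_t\le\eta+2B\,\mathbb E\bar e_t+\mathbb EX_{t,1}. \tag{7}$$

**Step 3: the empirical processes.** Suppose $0=c_0<\dots<c_J=1$ and $\rho(c_{j-1},c_j)\le x^2$ for each $j$. For $c\in[c_{j-1},c_j]$ and $c'\in[c_{i-1},c_i]$,
$$|a_k(c)-a_k(c_j)|\le d(c_{j-1},c_j),\qquad |d(c,c')-d(c_j,c_i)|\le d(c_{j-1},c_j)+d(c_{i-1},c_i).$$
So each of the two function classes in $X_{s,k}$ has $L^2$ bracketing number $N_{[\,]}(4x)\le J^2$.

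We use two standard facts about classes of functions with values in $[0,1]$ (van der Vaart, 1998, Theorem 19.4 and Corollary 19.35). If all bracketing numbers are finite, the expected uniform deviation of a sample mean of size $m$ tends to zero. This deviation is also at most an absolute constant times
$$m^{-1/2}\int_0^1\{1+\log N_{[\,]}(x)\}^{1/2}dx.$$

**Step 4: part (a).** Let $\mu$ be the sum of the laws of $\Lambda(H_k,\delta)$ over all stages and fixed treatment sequences. It is finite, and it has no atom in $(0,1]$. For $c<c'$,
$$|u(c)-u(c')|\le\rho(c,c')\le\mu((c,c']).$$
Hence $u$ and $\rho$ are continuous, grids as in Step 3 exist for every $x>0$, and $\mathbb EX_{s,k}\to0$ as $m\to\infty$.

By E2, $u$ is nonincreasing. Fix $\eta>0$. On the compact set $\{c\le c':\rho(c,c')\ge\eta\}$, the function $u(c)-u(c')$ is positive, and so it is bounded away from zero. Thus (3) holds with $v=u$, $\sigma=1/n$, $t_0=K$ and some $B=B_\eta$.

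Taking $z=\sigma+\eta$ in (6) gives $\limsup_m\limsup_t\mathbb E\bar e_t\le\eta$. The variable $\bar e_t$ does not depend on $\eta$, so this limit is zero. Now (7) gives $\limsup_m\limsup_t\pi_t\le\eta$ for every $\eta>0$. The statement about values follows from $|\mathbb E\overline Y^G_t-\Psi(g_\omega)|\le\pi_t$.

**Step 5: part (b).** We use only (3) with $\eta=0$, which E2\* gives for $v=u$. Dividing the range of $v$ into equal steps yields a grid with $J\le\lceil B/x^2\rceil$. By Step 3, $\mathbb EX_{s,k}$ and $\mathbb EZ_K$ are at most an absolute constant times $\{\log(2B)/m\}^{1/2}$.

Changing one of the $n$ independent patients changes $Z_K$ by at most $2/n$. The bounded differences inequality (McDiarmid, 1989) gives
$$P(Z_K>\mathbb EZ_K+x)\le e^{-nx^2/2}.$$
Take $x_0=\{2\log(2BK)/n\}^{1/2}$ and $z=\sigma+\mathbb EZ_K+x_0$. The last term of (6) is then at most
$$2BK\int_{x_0}^\infty e^{-nx^2/2}dx\le\sqrt{\frac\pi{2n}}.$$
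Since $n=mK$, both this term and $x_0$ are at most an absolute constant times $\{\log(2B)/m\}^{1/2}$. Substituting (6) into (7) completes the proof. ∎

### A.3. Optimal regimes

For each stratum let
$$V_l(\lambda)=\max_g\mathbb E[Y^g-\lambda N^g\mid L_1=l].$$
This is a maximum of finitely many affine functions. Never treating is optimal for $\lambda\ge1$, because $Y\in[0,1]$.

Choose $0=\lambda_0<\dots<\lambda_q=1$ so that every $V_l$ is affine on each $[\lambda_{j-1},\lambda_j]$, and let $p_j$ be the midpoint of this interval. A regime that is optimal at $p_j$ is optimal on the whole interval. Indeed, its affine function lies below $V_l$ and touches it at an interior point.

Write $V$ for the average of the $V_l$ over the case mix. For every $\lambda\ge0$,
$$\Psi^{\rm opt}(\kappa^*)\le V(\lambda)+\lambda K\kappa^*. \tag{8}$$

*Proof of Theorem 2(a).* Put $g^j=g^{[p_j]}$ and $g^{q+1}=0$, so that $g^1\ge\dots\ge g^{q+1}$. Let $U_l^j$ be the expected use of $g^j$ in stratum $l$. It is nonincreasing in $j$, because $V_l$ is convex.

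For $j=q,\dots,1$ in turn, replace $g^j$ by $g^{j+1}$ in every stratum where $U_l^j=U_l^{j+1}$. In such a stratum both regimes are optimal at $\lambda_j$ and their affine functions have the same slope, so the functions coincide. The replacement therefore preserves optimality, and it preserves the ordering. Afterwards, in each stratum, either $g^j=g^{j+1}$ or $U_l^j>U_l^{j+1}$.

Let $B$ be the largest of $1$ and the numbers $K/(U_l^j-U_l^{j+1})$ with a positive denominator. Define
$$\Lambda(h,\delta)=\frac1q\Big(\sum_{j=1}^qg^j(h)-\delta\Big)_+ .$$
This score satisfies E1. For $c=(j-1+x)/q$ with $x\in[0,1]$, the regime $g_c$ follows $g^j$ if $\delta<1-x$, and follows $g^{j+1}$ otherwise.

Suppose $x$ increases to $x'$. In a stratum with $g^j=g^{j+1}$, nothing changes. In any other stratum, the treatment sequence changes with probability at most $x'-x$, and demand falls by $(x'-x)(U_l^j-U_l^{j+1})/K$. Averaging over strata and adding over intervals gives E2\* with the constant $B$, for every case mix.

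If $\omega>0$, then $u(\omega)=\kappa^*$, and $g_\omega$ mixes two regimes that are optimal at a common price $\lambda=\lambda_j$. If $\omega=0$, then $g_\omega=g^1$ is feasible and is optimal at $\lambda=0$. In either case, for some $\lambda\in[0,1]$,
$$\Psi(g_\omega)=V(\lambda)+\lambda K\kappa^*. \tag{9}$$
By (8), $\Psi(g_\omega)=\Psi^{\rm opt}(\kappa^*)$. Now apply Theorem 1(b) with $\sigma=1/n$. ∎

*Proof of Theorem 2(b).* Add $q$ single-decision strata, the $j$th with mean outcome $\lambda_jA_1$. Let the case mix be uniform over all strata. From now on, $V$ and optimality at a price refer to this extension.

Let $K\kappa_j^*>0$ be the expected use of some regime that is optimal at $p_j$. By (8),
$$\Psi^{\rm opt}(\kappa_j^*)=V(p_j)+p_jK\kappa_j^*.$$
Suppose that $m>q$ and that some list has regret below $\varepsilon$ at all $q$ supplies. We show that $Q$ is nested if $\varepsilon$ is smaller than a positive constant that depends on neither $m$ nor the list.

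**Step 1: most induced regimes are optimal.** Run $q$ systems, one for each supply, on the same patients and lottery numbers. Call a patient *bad* if, in some system $j$, her induced regime is not optimal at $p_j$. There are finitely many deterministic IRs. So any such regime falls short of $V(p_j)$ by at least a constant $\ell>0$.

In system $j$, the average of $V(p_j)-\mathbb E[Y-p_jN]$ over the first $T$ cohorts is at most
$$\Psi^{\rm opt}(\kappa_j^*)-\frac1T\sum_{t\le T}\mathbb E\overline Y_t+\frac{K^2}T,$$
by the supply constraint. For all large $T$ this is at most $2\varepsilon$ in every system. The average probability of being bad is then at most $2q\varepsilon/\ell$.

**Step 2: choosing comparison patients.** Take $T\ge2K$, and choose a patient $i$ uniformly from the first $T-K+1$ cohorts. For each $k\le K$, choose distinct companions $i_{k,1},\dots,i_{k,q}$, other than $i$, uniformly from the cohort that enters during her stage $k$.

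Each of these $1+Kq$ patients is marginally uniform over $T-K+1$ of the first $T$ cohorts. Hence there is a fixed choice for which the probability that any of them is bad is at most
$$\varepsilon'=4q(1+Kq)\varepsilon/\ell.$$

Let $\xi$ collect all potential covariates and outcomes of patient $i$. It has finitely many possible values, each with probability at least some $b_1>0$. Let $W$ collect all lottery numbers and the variables of the other patients, so that $W$ is independent of $\xi$. The values of $W$ for which some possible $\xi$ makes a chosen patient bad have probability at most $\varepsilon'/b_1$.

With a fixed probability $b_2>0$, every companion $i_{k,j}$ belongs to the $j$th added stratum. If $\varepsilon'<b_1b_2$, we can therefore fix a value of $W$, with distinct lottery numbers, such that the companions belong to these strata and no chosen patient is bad for any possible $\xi$.

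**Step 3: comparing the systems.** Let $g^j$ be the induced regime of $i$ in system $j$. It is optimal at $p_j$. Suppose that $j<j'$, that a stage-$k$ history $h$ has positive probability under both $g^j$ and $g^{j'}$, and that $g^j(h)=0$.

The companion $i_{k,j}$ has CATE $\lambda_j$, and $p_j<\lambda_j<p_{j'}$. She is therefore treated at entry in system $j$ and refused at entry in system $j'$. System $j$ shows that she outranks patient $i$ at history $h$. Their scores and lottery numbers are the same in system $j'$, where the companion is refused. Hence $g^{j'}(h)=0$.

**Step 4: a nested family.** Let $J(h)$ be the largest $j$ such that $h$ has positive probability under $g^j$ and $g^j(h)=1$. Put $J(h)=0$ if there is no such $j$. By Step 3, the regime $I\{J(h)\ge j\}$ agrees with $g^j$ at every history that $g^j$ reaches. In the original strata it is therefore optimal throughout $[\lambda_{j-1},\lambda_j]$. These regimes decrease with $j$. Together with the regime that never treats, used for $\lambda\ge1$, they show that $Q$ is nested. ∎

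*Proof of Proposition 2.* Let $W_a(h,\lambda)$ be the largest expected outcome, net of the price of current and future units, when action $a$ is taken at history $h$.

In case 1, consider a history without treatment. Then $W_1+\lambda$ is constant in $\lambda$. Also $W_0+\lambda$ is nondecreasing, since at most one further unit is needed. In case 2, consider a history without refusal. Then $W_0$ is constant and $W_1$ is decreasing.

In both cases $W_1-W_0$ is nonincreasing in $\lambda$. Set $g^{[\lambda]}=I\{W_1>W_0\}$ at these histories and $g^{[\lambda]}=0$ at all others. This family is nested, and it is optimal by backward induction. ∎

### A.4. Inference results

*Proof of Proposition 3.* Order the transitions by period and by patient. Under A1 and A2, the error driving a transition is independent of its cell and of all earlier transitions. The data thus have the same law as if each cell held its own independent sequence of draws from $Q$, with each visit using the next draw.

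Apply Hoeffding's inequality to every cell, every set of results and every sample size up to $N$. A union bound shows that, with probability at least $1-\alpha$, the total variation distance between $\tilde Q$ and $Q$ is at most $\tau$ in every cell. By coupling, the trajectory laws under any IR then differ by at most $K\tau$.

Let tildes denote quantities computed from $\tilde Q$ and the new case mix. Then $\sup_c|u(c)-\tilde u(c)|\le K\tau$. In the proof of Theorem 2(a), the bound on the probability that a treatment sequence changes used only the stratum and the lottery number. Hence, under the true kernel,
$$\rho(c,c')\le\tilde B\{\tilde u(c)-\tilde u(c')\}\qquad(c\le c').$$
So (3) holds with $v=\tilde u$, $\eta=0$ and $\sigma=K\tau+1/n$. Step 5 of the proof of Theorem 1 gives
$$\Psi_n(\tilde G)\ge\tilde\Psi(g_{\tilde\omega})-K\tau-2\tilde BK\tau-C\tilde B\sqrt{\frac{\log(2\tilde B)}m}.$$

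Let $\lambda\in[0,1]$ satisfy (9) for $\tilde Q$. The variable $Y^g-\lambda N^g$ ranges over an interval of length at most $K+1$, so $V(\lambda)\le\tilde V(\lambda)+(K+1)K\tau$. By (8),
$$\Psi^{\rm opt}(\kappa^*)\le\tilde\Psi(g_{\tilde\omega})+(K+1)K\tau.$$
Subtracting the lower bound on $\Psi_n(\tilde G)$ gives the result. ∎

### A.5. Waiting lists

*Proof of Theorem 3.* Let $\phi$ be a patient's first treated stage, with $\phi=\infty$ if there is none. Under any IR or CR, the event $\{\phi=k\}$ depends only on her untreated history $H_k$ and on variables independent of her trajectory. Hence
$$\mathbb E[Y-Y^{(\infty)}]=\sum_k\mathbb E[\Delta_k;\phi=k],\qquad \mathbb E[M_\phi;\phi<\infty]=\sum_k\mathbb E\big[\mathbb E[M_k\mid H_k];\phi=k\big]. \tag{10}$$
Put
$$I_0=\int_0^1\min\{\kappa/m,\ P(M_1>c)\}\,dc.$$

**Upper bound.** A feasible IR has $P(\phi<\infty)\le\kappa/m$, and $M_\phi\le M_1$. By (2) and (10),
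$$\Psi^{\rm opt}(\kappa^*)-\mathbb E[Y^{(\infty)}]\le I_0+\varepsilon\kappa/m. \tag{11}$$

**Lower bound.** Fix $c\ge0$. Let $N_c$ be the number of patients in the first $T$ cohorts whom $G$ treats at a stage $\phi$ with $M_\phi>c$. Let $F_t$ be the set of patients whose untreated score sequence first exceeds $c$ in period $t$. Call period $t$ *full* if $\kappa$ patients with scores above $c$ are treated in it.

Each full period $t\le T$ contributes these $\kappa$ patients to $N_c$. In a period that is not full, every waiting patient with a score above $c$ is treated. All members of $F_t$ have then been treated in period $t$ or earlier. They have $M_\phi>c$, so this period contributes $F_t$ to $N_c$.

No patient is counted twice. The sets $F_t$ are disjoint, and nobody is treated twice. It remains to consider a member of $F_t$ who is treated with a score above $c$ in a full period $s$. Then $s\ge t$. If $t$ were not full, she would have been treated by period $t$, forcing $s=t$, a contradiction. Therefore
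$$N_c\ge\sum_{t=K}^T\min(\kappa,|F_t|).$$

For $t\ge K$, the count $|F_t|$ is a sum of independent Bernoulli variables with total mean $\mu=mP(M_1>c)$. A Bernoulli variable precedes the Poisson variable with the same mean in convex order, and independent sums preserve this order. So
$$\mathbb E\min(\kappa,|F_t|)\ge\psi(\mu):=\mathbb E\min\{\kappa,\operatorname{Poisson}(\mu)\}.$$
The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi(\kappa)=\kappa\gamma_\kappa$. Hence $\psi(\mu)\ge\gamma_\kappa\min(\kappa,\mu)$.

The sum of $M_\phi$ over the treated patients in the first $T$ cohorts equals $\int_0^1N_c\,dc$. Its expectation is therefore at least $(T-K+1)m\gamma_\kappa I_0$. These patients number at most $\kappa(T+K-1)$, and all are treated at positive scores. Using (2) and (10), dividing by $mT$ and letting $T\to\infty$, we obtain
$$\Psi_n(G)-\mathbb E[Y^{(\infty)}]\ge\gamma_\kappa I_0-\varepsilon\kappa/m.$$
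With (11), this proves the guarantee. The lower bound on $\gamma_\kappa$ is Stirling's inequality.

**Sharpness.** Let $K=1$ and $Y=A_1L_1$, with $L_1$ Bernoulli of mean $\kappa/m$. Then $\Psi^{\rm opt}(\kappa^*)=\kappa/m$. Every CR has value at most $\mathbb E\min\{\kappa,\operatorname{Bin}(m,\kappa/m)\}/m$, and the ratio of these quantities tends to $\gamma_\kappa$ as $m\to\infty$. ∎
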